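\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\mathcal R}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Iterated Logarithm in the Worst-Case Error of Truncated Two-Sided Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix is often approximated by compressing it from both sides with orthonormal bases and truncating the singular value decomposition (SVD) of the small core to rank $k$. Kaloorazi and de Lamare bounded the error of this step in terms of how much the bases miss the best rank-$k$ approximation $A_k$. We determine how far their spectral-norm bound can be improved. Suppose that each basis misses $A_k$ by at most $\eps\sigma_{k+1}$ in the spectral norm, where $\sigma_{k+1}>0$ and $0<\eps\le1/4$. Over all real matrices and all such bases, the worst error is
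\[
\Big(1+\frac{2}{\pi^2}\big(L+O(1)\big)^2\eps^2\Big)\sigma_{k+1},\qquad L=\min\{\log k,\ \log\log(1/\eps)\}.
\]
The unbounded factor is caused by the truncation rule. Shrinking the retained singular values, using only the core, gives error at most $(1+40\eps^2)\sigma_{k+1}$, and no choice of core improves the order $\eps^2$. We also show that, for $k\ge21$, a nuclear-norm version of their bound needs a factor of at least $(\log k-3)/(2\pi)$, even for the bases that the subspace-orbit randomized SVD produces from suitable test matrices.
\end{abstract}

\begin{IEEEkeywords}
Low-rank approximation, two-sided projection, lower bounds, triangular truncation, singular value shrinkage.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} approximations of large matrices are used throughout signal processing and data analysis. When a full SVD is too costly, one first finds bases $Q_1$ and $Q_2$ that nearly contain the leading left and right singular vectors of the data matrix $A$. One then forms the core $M=Q_1^TAQ_2$ and returns $\hat A_{\rm T}=Q_1M_kQ_2^T$, where $M_k$ is the rank-$k$ truncated SVD of $M$.

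The subspace-orbit randomized SVD (SOR-SVD) of Kaloorazi and de Lamare \cite{KL} is a method of this kind. Its spectral-norm analysis rests on the following inequality, stated for arbitrary orthonormal bases in \cite[Theorem 2]{KL}:
\begin{equation}\label{eqKL}
\|A-\hat A_{\rm T}\|\le\sigma_{k+1}+\|A_k-Q_1Q_1^TA_k\|_F+\|A_k-A_kQ_2Q_2^T\|_F .
\end{equation}
Suppose that both differences on the right have spectral norm at most $\eps\sigma_{k+1}$. Then \eqref{eqKL} bounds the relative excess error by $2\sqrt k\,\eps$, and the technique of Gu \cite{Gu} gives $2k\eps^2$. It is natural to expect that $k$ is an artifact of the Frobenius norm and that the true order is $\eps^2$. We show that almost all of the dependence on $k$ can be removed, but not all of it.

\begin{itemize}\item[]\textit{Our Contributions}\end{itemize}

Let $\mathcal E(k,\eps)$ be the worst relative excess error of $\hat A_{\rm T}$ over all matrices and all such bases. For $k\ge1$ and $0<\eps\le1/4$, Theorems \ref{thUp} and \ref{thLow} give
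\begin{equation}\label{eqMain}
\frac{2}{\pi^2}(L-4)_+^2\,\eps^2\ \le\ \mathcal E(k,\eps)\ \le\ \frac{2}{\pi^2}(L+26)^2\eps^2,
\qquad L=\min\Big\{\log k,\ \log\log\frac1\eps\Big\}.
\end{equation}
No singular value gap is assumed. In particular,
\[
\sup_k\mathcal E(k,\eps)\sim\frac{2}{\pi^2}\,\eps^2\Big(\log\log\frac1\eps\Big)^2\qquad(\eps\to0).
\]

Under the same assumptions, a simple shrinkage of the singular values of $M_k$ has relative excess error at most $40\eps^2$ (Theorem \ref{thUp}). No core can guarantee less than $\eps^2/3$ (Proposition \ref{prAny}). Thus the truncated SVD, which gives the optimal rank-$k$ core in the Frobenius norm, can lose an unbounded factor in the spectral excess error.

In the nuclear norm, the same construction gives a loss at first order. For $k\ge21$, the analogue of \eqref{eqKL} needs a factor of at least $(\log k-3)/(2\pi)$ in front of its last two terms. This occurs for SOR-SVD itself on an open set of test matrices (Theorem \ref{thNuc}).

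\begin{itemize}\item[]\textit{Notation}\end{itemize}

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The range of $B$ is $\ran(B)$, the entrywise product is $\circ$, and $\preceq$ is the positive semidefinite order. We put $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, and apply these functions to symmetric matrices through their eigenvalues. Logarithms are natural unless a base is shown.

Section \ref{secModel} states the problem and reviews earlier work. Section \ref{secAlg} describes the two approximations, and Section \ref{secAn} proves the upper bounds. Section \ref{secEx} constructs the examples, and Section \ref{secCon} concludes.

\section{Mathematical Model and Prior Works}\label{secModel}

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_{k+1}>0$. Write $A=A_k+A_0$, where $A_k=U_k\Sigma_kV_k^T$ is a rank-$k$ truncated SVD. Let $Q_1\in\mathbb R^{m\times\ell}$ and $Q_2\in\mathbb R^{n\times\ell}$ have orthonormal columns, with $\ell\ge k$, and put $P_i=Q_iQ_i^T$. We call the bases \emph{$\eps$-accurate} if
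\begin{equation}\label{eqAcc}
\|(I-P_1)A_k\|\le\eps\sigma_{k+1},\qquad\|A_k(I-P_2)\|\le\eps\sigma_{k+1}.
\end{equation}
We define
\[
\mathcal E(k,\eps)=\sup\frac{\|A-\hat A_{\rm T}\|}{\sigma_{k+1}}-1 .
\]
The supremum runs over all dimensions, all such $A$, all $\eps$-accurate bases, and all ways of breaking ties in the truncated SVDs.

\begin{theorem}[Mirsky \cite{Mirsky}; Gu {\cite[Theorem 3.4]{Gu}}]\label{thEY}
Let $B$ have rank at most $k$. Then $\|A-B\|\ge\sigma_{k+1}$. If $\|A-B\|_F^2\le\|A_0\|_F^2+\eta^2$, then $\|A-B\|^2\le\sigma_{k+1}^2+\eta^2$.
\end{theorem}

Gu used the second statement to analyze truncated one-sided projections. He noted that the resulting mixture of norms may weaken the bound \cite[Remark 3.4]{Gu}. Frobenius norms enter the spectral bounds of \cite{DIKM,Massey} in the same way. Saibaba \cite{Saibaba} treats truncated subspace iteration in all unitarily invariant norms, with a factor $(1-\sigma_{k+1}/\sigma_k)^{-1}$. Epperly and Webber \cite{EW} give sharp bounds for the untruncated randomized SVD. For two-sided projections, sharp bounds on singular vectors and singular values appear in \cite{Nak,LAN,HN}, and these involve gaps.

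The proof of \eqref{eqKL} in \cite{KL} treats $M_k$ as an optimal core in the spectral norm, which it need not be. The inequality is nevertheless true. Gu's argument gives the following stronger form, which serves as our baseline.

\begin{proposition}
Let $\phi_1=\|(I-P_1)A_k\|_F$ and $\phi_2=\|A_k(I-P_2)\|_F$. Then $\|A-\hat A_{\rm T}\|^2\le\sigma_{k+1}^2+(\phi_1+\phi_2)^2$. Hence $\mathcal E(k,\eps)\le2k\eps^2$.
\end{proposition}

\textit{Proof.} Put $\Delta=A_k-P_1A_kP_2=(I-P_1)A_k+P_1A_k(I-P_2)$, so that $\|\Delta\|_F^2\le\phi_1^2+\phi_2^2$. Since $A_0^TA_k=0$ and $A_kA_0^T=0$,
\[
|\operatorname{tr}(A_0^T\Delta)|=\big|\operatorname{tr}\big(A_0^T(I-P_1)A_kA_k^\dagger A_k(I-P_2)\big)\big|\le\frac{\sigma_{k+1}}{\sigma_k}\phi_1\phi_2 .
\]
The core $M_k$ is optimal in the Frobenius norm \cite[Theorem 2]{KL}. Therefore $\|A-\hat A_{\rm T}\|_F^2\le\|A_0+\Delta\|_F^2\le\|A_0\|_F^2+(\phi_1+\phi_2)^2$. Apply Theorem \ref{thEY}, and note that \eqref{eqAcc} gives $\phi_i\le\sqrt k\,\eps\sigma_{k+1}$. \QEDB

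The logarithms in \eqref{eqMain} come from triangular truncation, the map that deletes the entries on one side of the diagonal of a matrix. Its norm on $r\times r$ matrices grows logarithmically \cite{KP} and is asymptotic to $(\log r)/\pi$ \cite{ACN}. The related multiplier $(a-b)/(a+b)$ is classical in the perturbation theory of the matrix absolute value \cite{Davies}. Aleksandrov and Peller \cite{AP} used it to show that, on bounded sets, the operator modulus of continuity of $|x|$ has order $\delta\log\log(1/\delta)$.

From this literature we borrow the multiplier estimates, the use of geometrically spaced eigenvalues, and the Hilbert test matrix. The new ingredients are a gap-free reduction of the second-order excess error to this multiplier, examples that attain the resulting bound, and the guarantee for shrinkage.

\section{Truncated and Shrunk Two-Sided Projections}\label{secAlg}

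Let $\theta_1\ge\dots\ge\theta_\ell$ be the singular values of $M$. Put $\tau=\theta_{k+1}$, or $\tau=0$ if $\ell=k$. Alg.~\ref{alg} defines the truncated approximation $\hat A_{\rm T}$ and the shrunk approximation $\hat A_{\rm S}$. Under our assumptions $\theta_k>0$, by \eqref{eqTheta} below.

\begin{algorithm}
\caption{Rank-$k$ approximation from a two-sided projection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $A$, orthonormal bases $Q_1,Q_2$, and a rank $k$.
\STATE Form $M=Q_1^TAQ_2$.
\STATE Find $\tau$ and $M_k=\tilde U\Theta\tilde V^T$, where $\Theta=\diag(\theta_1,\dots,\theta_k)$.
\STATE Truncation: $\hat A_{\rm T}=(Q_1\tilde U)\,\Theta\,(Q_2\tilde V)^T$.
\STATE Shrinkage: $\hat A_{\rm S}=(Q_1\tilde U)(\Theta-\tau^2\Theta^{-1})(Q_2\tilde V)^T$.
\end{algorithmic}
\end{algorithm}

The map $\theta\mapsto\theta-\tau^2/\theta$ is the nonnegative garrote of Breiman \cite{Breiman}, which has been applied to singular values for denoising \cite{JS}. Here its threshold is read from the core, so neither $\eps$ nor $\sigma_{k+1}$ has to be known.

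\begin{remark}\label{remSOR}
With a test matrix $\Omega$ and $q\ge0$ power steps, SOR-SVD takes $\ran(Q_1)=\ran((AA^T)^qA\Omega)$ and $\ran(Q_2)=\ran(A^TQ_1)$. It returns $\hat A_{\rm T}$. These coupled bases satisfy $P_1AP_2=P_1A$. Our upper bounds and Theorem \ref{thNuc} apply to them. The lower bound in \eqref{eqMain} concerns general bases, as \eqref{eqKL} does, and we do not claim it for coupled ones. General bases arise when $A$ and $A^T$ are sketched separately, as in \cite[Section 5.5]{HMT}.
\end{remark}

\section{Analysis of the Two Approximations}\label{secAn}

Throughout this section the bases are $\eps$-accurate, $0<\eps\le1/4$, and $A$ is scaled so that $\sigma_{k+1}=1$. Then $\tau\le1$ by interlacing.

The dilation of a matrix $B$ is $\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$, and its largest eigenvalue is $\|B\|$. Let $H,H_k,H_0$ be the dilations of $A,A_k,A_0$. Put
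\[
\Pi=\diag(P_1,P_2),\quad\Pi_\perp=I-\Pi,\quad K=\Pi H\Pi,\quad
U_+=\frac1{\sqrt2}\begin{bmatrix}U_k\\V_k\end{bmatrix},\quad
Z=\frac1{\sqrt2}\begin{bmatrix}Q_1\tilde U\\Q_2\tilde V\end{bmatrix}.
\]
By \eqref{eqAcc} and $U_+=H_kU_+\Sigma_k^{-1}$,
\begin{equation}\label{eqBasic}
\|\Pi_\perp H_k\|\le\eps,\qquad\|\Pi_\perp U_+\|\le\eps,\qquad\|H_0\|=1,\qquad H_0U_+=0 .
\end{equation}
On $\ran(\Pi)$ the eigenvalues of $K$ are $\pm\theta_1,\dots,\pm\theta_\ell$, and $KZ=Z\Theta$. The central object is the residual
\[
R=HZ-Z\Theta=\Pi_\perp HZ .
\]
Let $Z_1,\Theta_1,R_1$ correspond to the indices $i\le k$ with $\theta_i\le2$, and $Z_2,\Theta_2,R_2$ to those with $\theta_i>2$. Either group may be empty.

Set $G_\pm=(H-I)_\pm$ and $S_\pm=(K-I)_\pm$. The matrices $S_\pm$ commute with $\Pi$, and
\[
G_+=U_+(\Sigma_k-I)U_+^T,\qquad G_-U_+=0,\qquad S_+=Z(\Theta-I)_+Z^T .
\]
Comparing eigenvalues and using $|\lambda|-1\le\lambda^2/4$ gives $G_+^2\preceq H_k^2$, $G_+\preceq H_k^2/4$ and $G_-\preceq2I+H_k^2/4$. Hence
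\begin{equation}\label{eqG}
\|\Pi_\perp G_+\|\le\eps,\qquad\|\Pi_\perp G_+^{1/2}\|\le\eps/2,\qquad\|\Pi_\perp G_-^{1/2}\|^2\le\omega:=2+\eps^2/4 .
\end{equation}
If $u\in\ran(U_+)$ and $w=\Pi u$, then $\|w\|^2\ge(1-\eps^2)\|u\|^2$ and $G_-^{1/2}w=-G_-^{1/2}\Pi_\perp u$. So $\ran(\Pi U_+)$ has dimension $k$, and
\begin{equation}\label{eqd}
w^TG_-w\le d\|w\|^2\quad\text{for }w\in\ran(\Pi U_+),\qquad d:=\frac{\omega\eps^2}{1-\eps^2}\le2.15\,\eps^2 .
\end{equation}
On this subspace $w^TKw\ge(1-d)\|w\|^2$. The minimax principle gives
\begin{equation}\label{eqTheta}
\theta_k\ge1-d\ge5/6 .
\end{equation}

\subsection{Reduction to the Residual}

Without a gap, $\ran(Z)$ can be far from $\ran(U_+)$. The first lemma compares them after each direction is weighted by the square root of its height above the threshold $1$.

\begin{lemma}\label{lemCmp}
For every vector $x$, we have $\big|\,\|G_+^{1/2}x\|-\|S_+^{1/2}x\|\,\big|\le1.6\,\eps\|x\|$.
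\end{lemma}

\textit{Proof.} For a unit vector $z\in\ran(\Pi)$, put
\[
p=S_+z,\quad q=S_-z,\quad w=\Pi G_+z,\quad v=\Pi G_-z,\quad\mu=z^Tv .
\]
Then $w-v=p-q$ and $p^Tq=0$. The numbers $z^Tp$, $z^Tq$, $z^Tw$ and $\mu$ are nonnegative. By \eqref{eqd} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqCS}
(w^Tv)^2=(w^TG_-z)^2\le d\,\|w\|^2\mu .
\end{equation}

Fix $\kappa>0$. Suppose first that $z$ is a unit eigenvector of $\Pi G_+\Pi-(1+\kappa)S_+$ with eigenvalue $\delta>0$. Then $z\in\ran(\Pi)$ and
\[
w=(1+\kappa)p+\delta z,\qquad v=\kappa p+q+\delta z=\frac{\kappa}{1+\kappa}w+q+\frac{\delta}{1+\kappa}z .
\]
It follows that $w\ne0$, $\mu>0$, $w^Tv\ge\delta\mu$ and $w^Tv\ge\kappa\|w\|^2/(1+\kappa)$. Multiplying the last two inequalities and using \eqref{eqCS} gives $\delta\le(1+1/\kappa)d$.

Suppose next that $z$ is a unit eigenvector of $S_+-(1+\kappa)\Pi G_+\Pi$ with eigenvalue $\delta>0$. Again $z\in\ran(\Pi)$, and now
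\[
p=(1+\kappa)w+\delta z,\qquad v=q-\kappa w-\delta z .
\]
With $\beta=z^Tq$, we have $0\le\mu<\beta$ and $w^Tq=-\delta\beta/(1+\kappa)$. Thus $w\neq0$ and
\[
-w^Tv\ge\frac{\delta\beta}{1+\kappa}+\kappa\|w\|^2 .
\]
The square of the right side is at least the product of its two terms. So \eqref{eqCS} again gives $\delta\le(1+1/\kappa)d$.

Consequently, for every $z\in\ran(\Pi)$, each of $z^TG_+z$ and $z^TS_+z$ is at most $1+\kappa$ times the other, plus $(1+1/\kappa)d\|z\|^2$. Taking the infimum over $\kappa$ shows that their square roots differ by at most $\sqrt d\,\|z\|$. Finally, write $x=z+y$ with $z=\Pi x$. We have $S_+y=0$ and $\|G_+^{1/2}y\|\le\eps\|y\|/2$. The lemma follows from $d+\eps^2/4\le(1.6\eps)^2$. \QEDB

The residual is of order $\eps$ once it is weighted by a distance to the threshold.

\begin{lemma}\label{lemRes}
Let $D$ be the nonnegative diagonal matrix with $D_{ii}^2=\min\{1,(\theta_i-1)_+\}$. Then
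\[
\|R_2\|\le\|RD\|\le2.6\,\eps,\qquad\sqrt{1-\tau}\,\|R\|\le3\eps .
\]
\end{lemma}

\textit{Proof.} Since $G_+H_0=0$, Lemma \ref{lemCmp} gives $\|DZ^TH_0\|\le\|S_+^{1/2}H_0\|\le1.6\eps$. Hence $\|RD\|\le\|\Pi_\perp H_k\|+\|H_0ZD\|\le2.6\eps$. The matrix $R_2$ is a submatrix of $RD$.

For the second claim, let $\Pi_0=\Pi-ZZ^T$ and $s=\|U_+^T\Pi_0\|\le1$. Choose a unit vector $z\in\ran(\Pi_0)$ such that $u=U_+U_+^Tz$ satisfies $\Pi_0u=s^2z$. Then $\|u\|=s$. Put
\[
\alpha=z^TG_+z,\qquad\beta=z^T(I-K)z\ge1-\tau,\qquad\mu=z^TG_-z=\alpha+\beta .
\]
The space $\ran(\Pi_0)$ is invariant under $K$, so
\[
\alpha=u^T(H-I)z=-s^2\beta+u^T\Pi_\perp(G_+-G_-)z .
\]
By \eqref{eqBasic} and \eqref{eqG},
\[
s^2\mu\le\alpha+s^2\beta\le\eps s\,(\eps/2+\sqrt\omega)\sqrt\mu\le1.6\,\eps s\sqrt\mu .
\]
Thus $s\sqrt{1-\tau}\le1.6\eps$. Since $Z$ and $U_+$ both have $k$ orthonormal columns,
\[
\|H_0Z\|\le\|(I-U_+U_+^T)Z\|=\|(I-ZZ^T)U_+\|\le\sqrt{s^2+\eps^2}.
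\]
Therefore $\sqrt{1-\tau}\,\|R\|\le\eps+\eps\sqrt{1.6^2+1}\le3\eps$. \QEDB

The next lemma covers truncation and shrinkage together.

\begin{lemma}\label{lemErr}
Let $F=\diag(f_1,\dots,f_k)$, where $f_i=\theta_i-g_i$ and $0\le g_i\le\min\{\theta_i,1/\theta_i\}$. Put $\Phi=F(I+\Theta)^{-1}$. Then
\[
\|A-(Q_1\tilde U)F(Q_2\tilde V)^T\|\le1+22\eps^2+\|R\Phi R^T\| .
\]
\end{lemma}

\textit{Proof.} Let $J=\diag(I_m,-I_n)$ and $Z_-=JZ$. Then $Z^TZ_-=0$, $JH=-HJ$ and $J\Pi=\Pi J$. The dilation of the error is $E=E_1+Z_-FZ_-^T$, where $E_1=H-ZFZ^T$.

We first show that $E_1\preceq tI$ for $t=1+22\eps^2$. Write a unit vector as $x=y+Z_2c$ with $Z_2^Ty=0$, and put $s=\|S_+^{1/2}y\|$. If $\theta_i>2$, then $g_i\le1/2$. If $\theta_i\le2$, then $f_i\ge\frac32(\theta_i-1)_+$. By Lemmas \ref{lemCmp} and \ref{lemRes},
\begin{align*}
x^T(E_1-I)x&\le-\tfrac12\|c\|^2+2c^TR_2^Ty+y^TG_+y-\tfrac32s^2\\
&\le2\|R_2\|^2+(s+1.6\eps)^2-\tfrac32s^2\\
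&\le2(2.6\eps)^2+3(1.6\eps)^2\le22\eps^2 .
\end{align*}

Now write a unit vector as $x=y+Z_-c$ with $Z_-^Ty=0$, and put $\rho=-R^TJy$. We have $E_1Z_-=-Z_-\Theta-JR$ and $Z_-^TJR=0$. Thus
\[
x^T(E_1-tI)x=y^T(E_1-tI)y+2c^T\rho-\sum_i(t+\theta_i)c_i^2 .
\]
For this $y$, the right side is nonpositive for every $c\in\mathbb R^k$. Maximizing over $c$ gives $y^T(E_1-tI)y\le-\sum_i\rho_i^2/(t+\theta_i)$. The expression for $x^T(E-tI)x$ is the same, with $g_i$ in place of $\theta_i$. Therefore
\[
x^T(E-tI)x\le\sum_i\rho_i^2\Big(\frac1{t+g_i}-\frac1{t+\theta_i}\Big)\le\sum_i\frac{f_i\rho_i^2}{1+\theta_i}\le\|R\Phi R^T\| .
\]
This bounds the largest eigenvalue of $E$. \QEDB

\subsection{Deterministic Error Bounds}

For truncation, the weights in $\Phi$ do not vanish at the threshold, so we need to bound $\|R\|$ itself. We use two multiplier estimates of a classical kind \cite{ACN,Davies,AP}.

\begin{proposition}\label{prSchur}
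Let $a_i>0$ and $b_j\ge0$, and suppose that the $a_i$ take $r$ distinct values. For every matrix $E=(E_{ji})$,
\[
\Big\|\Big[\frac{\sqrt{a_ib_j}}{a_i+b_j}\Big]\circ E\Big\|\le\frac12\|E\|,\qquad
\Big\|\Big[\frac{b_j}{a_i+b_j}\Big]\circ E\Big\|\le\Big(\frac{\log r}{\pi}+1.3\Big)\|E\| .
\]
\end{proposition}

\textit{Proof.} See Appendix \ref{app}.

\begin{lemma}\label{lemLog}
With $L$ as in \eqref{eqMain}, we have $\|R\|\le2\eps(L/\pi+7)$.
\end{lemma}

\textit{Proof.} Lemma \ref{lemRes} bounds $R_2$, so we may assume that $Z_1$ is nonempty. Let $W$ be an orthonormal basis for the orthogonal complement of $\ran(\Pi U_+)$ in $\ran(\Pi)$. Choose it so that $B=W^TG_-W=\diag(b_j)$. Then $G_+W=0$, and $G_-^{1/2}W=OB^{1/2}$ for some $O$ with $\|O\|\le1$.

Write $Z_1=WX+Y$, where $X=W^TZ_1$. Both $X$ and $Y$ have norm at most one, and \eqref{eqd} gives $\|G_-^{1/2}Y\|\le\sqrt d$. Since $R_1=\Pi_\perp(G_+-G_-)Z_1$, we obtain from \eqref{eqG} that
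\begin{equation}\label{eqR1}
\|R_1\|\le\eps+\sqrt\omega\,\big(\sqrt d+\|B^{1/2}X\|\big).
\end{equation}
The identity $X(\Theta_1-I)=W^T(H-I)Z_1=-W^TG_-Z_1$ can be written as
\begin{equation}\label{eqSyl}
BX+X(\Theta_1-I)=B^{1/2}E,\qquad E=-O^TG_-^{1/2}Y,\qquad\|E\|\le\sqrt d .
\end{equation}

We now round the numbers $\theta_i-1$. For each $i\le k$ with $\theta_i\le2$, let $a_i$ be the least member of $\{\eps^2,2\eps^2,4\eps^2,\dots\}$ with $a_i\ge\theta_i-1$. Put
\[
\delta_i=a_i-(\theta_i-1),\qquad E'=X\diag(\delta_i/\sqrt{a_i}).
\]
If $a_i=\eps^2$, then $\delta_i/\sqrt{a_i}\le3.15\eps$ by \eqref{eqTheta}. Otherwise $\delta_i\le\theta_i-1\le a_i$, so $\delta_i/\sqrt{a_i}\le\sqrt{\theta_i-1}$. Lemma \ref{lemCmp} gives $\|X(\Theta_1-I)_+^{1/2}\|\le\|S_+^{1/2}W\|\le1.6\eps$. Treating the two groups of columns separately, we find $\|E'\|\le\eps\sqrt{3.15^2+1.6^2}\le4\eps$.

Solving \eqref{eqSyl} entry by entry gives
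\[
B^{1/2}X=\Big[\frac{b_j}{a_i+b_j}\Big]\circ E+\Big[\frac{\sqrt{a_ib_j}}{a_i+b_j}\Big]\circ E' .
\]
The number $r$ of distinct $a_i$ satisfies $r\le k$ and $r\le2+2\log_2(1/\eps)\le3\log_2(1/\eps)$. Hence $\log r\le L+1.5$, and Proposition \ref{prSchur} yields
\[
\|B^{1/2}X\|\le(L/\pi+1.8)\sqrt d+2\eps .
\]
For $\eps\le1/4$ we have $\sqrt\omega\le1.42$, $\sqrt{\omega d}\le2\eps(1+\eps^2)$ and $\eps^2L\le0.1$. Substitution in \eqref{eqR1} gives $\|R_1\|\le2\eps(L/\pi+5)$. Adding $\|R_2\|\le2.6\eps$ completes the proof. \QEDB

The upper bounds now follow.

\begin{theorem}\label{thUp}
Let $\sigma_{k+1}>0$, and let the bases be $\eps$-accurate with $0<\eps\le1/4$. Then
\[
\|A-\hat A_{\rm T}\|\le\Big(1+\frac2{\pi^2}(L+26)^2\eps^2\Big)\sigma_{k+1},\qquad
\|A-\hat A_{\rm S}\|\le(1+40\eps^2)\,\sigma_{k+1}.
\]
\end{theorem}

\textit{Proof.} For $\hat A_{\rm T}$, take $g_i=0$ in Lemma \ref{lemErr}. Then
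\[
\Phi_{ii}=\frac12+\frac{\theta_i-1}{2(\theta_i+1)}\le\frac12+\frac12D_{ii}^2 .
\]
By Lemmas \ref{lemRes} and \ref{lemLog}, the excess error is at most
\[
22\eps^2+2\eps^2(L/\pi+7)^2+\tfrac12(2.6\eps)^2\le2\eps^2(L/\pi+8)^2,
\]
and $8\pi<26$.

For $\hat A_{\rm S}$, take $g_i=\tau^2/\theta_i$. This is allowed because $\tau\le\min\{1,\theta_i\}$. By \eqref{eqTheta},
\[
\Phi_{ii}=\frac{\theta_i-1}{\theta_i}+\frac{(1-\tau)(1+\tau)}{\theta_i(1+\theta_i)}\le D_{ii}^2+1.2\,(1-\tau).
\]
By Lemma \ref{lemRes}, the excess error is at most $(22+2.6^2+1.2\cdot9)\eps^2\le40\eps^2$. \QEDB

The proof shows where the iterated logarithm comes from. Core singular values within distance of order $\eps^2$ of the threshold act as one cluster. This leaves about $\log(1/\eps)$ dyadic scales, and $r$ scales cost a factor $(\log r)/\pi$ in the residual.

\subsection{Computational Complexity}

Once the SVD of $M$ is known, shrinkage takes $O(k)$ further operations and no further pass over $A$. The approximations $\hat A_{\rm T}$ and $\hat A_{\rm S}$ share their orthonormal factors.

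\section{Worst-Case Examples}\label{secEx}

We now construct matrices and bases for which the truncated core can be found exactly. The auxiliary symbols of Section \ref{secAn} are reassigned.

\subsection{A Family of Matrices and Bases}

Fix an integer $N\ge21$ and put $h=2^{-N}$. For $1\le i,j\le N$, set
\[
a_i=2^{-N-i},\qquad s_i=\sqrt{a_i/2},\qquad c_i=\sqrt{1-s_i^2},\qquad T_{ij}=\frac{a_i}{a_i+a_j}=\frac1{1+2^{i-j}} .
\]
Note that $h^2\le a_i\le h$ and $c_i\ge1-h$. Let $S=\diag(s_i)$, $C=\diag(c_i)$ and
\begin{equation}\label{eqA}
A=\diag\big(I+\diag(a_i),\ I,\ -I\big)\in\mathbb R^{3N\times3N}.
\end{equation}
Then $\sigma_N>\sigma_{N+1}=1$ and $U_N=[I\ \ 0\ \ 0]^T$.

Given $E\in\mathbb R^{N\times N}$ with $\|E\|\le8^{-N}$, define
\[
X_{ij}=\frac{2c_js_j}{a_i+a_j}E_{ij},\qquad G_1=XC+ES,\qquad G_2=EC-XS,
\]
\[
F=\begin{bmatrix}X\\C\\-S\end{bmatrix},\qquad
Y=\begin{bmatrix}E\\S\\C\end{bmatrix},\qquad
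Z=\begin{bmatrix}I\\-G_1^T\\-G_2^T\end{bmatrix}.
\]
The last $2N$ rows of $[F\ \ Y]$ form an orthogonal matrix, and multiplication shows that $Z^TF=Z^TY=0$. Thus $\ran(Z)^\perp=\ran([F\ \ Y])$. Let $Q$ be an orthonormal basis of $\ran([Z\ \ F])$, let $P=QQ^T$, and let $P_Z$ be the orthogonal projector onto $\ran(Z)$.

\begin{lemma}\label{lemEx}
The following statements hold.
\begin{itemize}
\item[(i)] $G_2=(T\circ E)C$ and $\|[G_1\ \ G_2]\|^2\le h^2/4$.
\item[(ii)] $\|(I-P)U_N\|\le\|E\|$ and $\|(I-P)U_N\|_*\le\|E\|_*$.
\item[(iii)] The compression of $A$ to $\ran(Q)$ has exactly $N$ eigenvalues greater than $1$. Their eigenvectors span $\ran(Z)$, and the other eigenvalues lie in $[-1,1]$.
\end{itemize}
\end{lemma}

\textit{Proof.} (i) The formula for $G_2$ follows from $2s_j^2=a_j$. The matrix $[G_1\ \ G_2]$ equals $[X\ \ E]$ times an orthogonal matrix. Also $|X_{ij}|\le|E_{ij}|/s_j\le2^{N+1/2}|E_{ij}|$. Hence
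\[
\|[G_1\ \ G_2]\|^2\le3\cdot4^N\|E\|_F^2\le3N\,16^{-N}\le h^2/4 .
\]

(ii) A vector $y\perp\ran(Q)$ has the form $y=Yv-Fw$, with $F^Ty=0$. Its first block is $y_1=Ev-Xw$, and its other blocks give $v=[0\ \ S\ \ C]y$. The equation $F^Ty=0$ reads $w=X^Ty_1$. Therefore $(I+XX^T)y_1=Ev$, that is,
\[
U_N^T(I-P)=(I+XX^T)^{-1}E\,[0\ \ S\ \ C](I-P).
\]
The factors on both sides of $E$ have spectral norm at most one.

(iii) Since $c_j^2-s_j^2=1-a_j$, checking the three blocks gives
\[
AF=F(C^2-S^2)+2YCS .
\]
Hence $Z^TAF=0$, and $\ran(Z)$ is invariant under the compression. By (i),
\[
Z^T(A-I)Z=\diag(a_i)-2G_2G_2^T\succeq\tfrac12h^2I .
\]
So the $N$ eigenvalues on $\ran(Z)$ exceed $1$. The matrix $A$ has only $N$ eigenvalues greater than $1$ and none below $-1$. Interlacing places the remaining eigenvalues in $[-1,1]$. \QEDB

Let $\Gamma_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $\Gamma_{ii}=0$. Hilbert's inequality \cite{HLP} states that $\|\Gamma\|\le1$. Pairing the entries $(i,j)$ and $(j,i)$ gives
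\begin{equation}\label{eqHil}
\frac1N\sum_{i,j}T_{ij}\Gamma_{ij}
=\frac1\pi\sum_{p=1}^{N-1}\frac{N-p}{Np}\Big(1-\frac2{1+2^p}\Big)
\ge\frac1\pi\Big(\sum_{p=1}^N\frac1p-1-2\log2\Big)\ge\frac{\log N-2}\pi .
\end{equation}
Here we used $\sum_{p\ge1}1/(p2^p)=\log2$ and $\sum_{p\le N}1/p\ge\log N+1/2$.

\subsection{Lower Bounds in the Spectral Norm}

\begin{theorem}\label{thLow}
Let $0<\eps\le1/4$, and suppose that $L=\min\{\log k,\log\log(1/\eps)\}\ge4$. There are a symmetric matrix of order at most $3k$, with $\sigma_k>\sigma_{k+1}=1$, and $\eps$-accurate bases $Q_1=Q_2$ with $\ell\le2k$, such that $M_k$ is unique and
\[
\|A-\hat A_{\rm T}\|\ge1+\frac2{\pi^2}(L-4)^2\eps^2 .
\]
\end{theorem}

\textit{Proof.} Let $N=\min\{k,\lfloor\log(1/\eps)/\log8\rfloor\}$. Since $L\ge4$, we have $N\ge21$ and $\log N\ge L-1$. Take $E=\eps\Gamma/(1+h)$, so that $\|E\|\le8^{-N}$. We first use target rank $N$ and $Q_1=Q_2=Q$.

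By Lemma \ref{lemEx}(ii) and $\|A\|\le1+h$, the bases are $\eps$-accurate. By Lemma \ref{lemEx}(iii), the truncation is unique and
\[
\hat A_{\rm T}=P_ZAP_Z\succeq P_Z .
\]
Put $\gamma=\|G_2\|$. Testing $T\circ E$ on the constant unit vector and using \eqref{eqHil}, we obtain
\begin{equation}\label{eqGam}
\gamma\ge(1-h)\|T\circ E\|\ge(1-2h)\,\eps\,\frac{\log N-2}\pi .
\end{equation}

Choose a unit vector $v$ with $\|G_2v\|=\gamma$, and let $x$ have the blocks $-G_2v$, $0$, $v$. Then
\[
\|x\|^2=1+\gamma^2,\qquad x^TAx\le(1+h)\gamma^2-1,\qquad Z^Tx=-2G_2v .
\]
Lemma \ref{lemEx}(i) gives $Z^TZ\preceq(1+h)I$ and $\gamma^2\le h$. Hence $x^TP_Zx\ge4(1-h)\gamma^2$, and
\[
\|A-\hat A_{\rm T}\|\ge\frac{x^T(P_Z-A)x}{\|x\|^2}\ge1+\frac{(2-5h)\gamma^2}{1+\gamma^2}\ge1+2(1-2h)^2\gamma^2 .
\]
By \eqref{eqGam} and $4h\log N\le1$,
\[
(1-2h)\gamma\ge\eps(\log N-3)/\pi\ge\eps(L-4)/\pi .
\]
If $k>N$, replace $A$ by $\diag(2I_{k-N},A)$ and $Q$ by $\diag(I_{k-N},Q)$. With target rank $k$, the accuracy and the error are unchanged. \QEDB

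For $L<4$, the lower bound in \eqref{eqMain} is the first statement of Theorem \ref{thEY}. This completes the proof of \eqref{eqMain}. The next example shows that the order attained by shrinkage is optimal.

\begin{proposition}\label{prAny}
For every $k\ge1$ and $0<\eps\le1/4$, there are a matrix $A$ with $\sigma_{k+1}=1$ and $\eps$-accurate bases such that $\|A-Q_1BQ_2^T\|\ge1+\eps^2/3$ for every core $B$.
\end{proposition}

\textit{Proof.} For $k=1$, take $A=\diag(2,1)$ and $Q_1=Q_2=(\sqrt{1-\eps^2/4},\ \eps/2)^T$. These bases are $\eps$-accurate, and every core has error at least
\[
\|(I-P_1)A\|=\sqrt{1+3\eps^2/4}\ge1+\eps^2/3 .
\]
For larger $k$, add a block $2I_{k-1}$ as above. \QEDB

\subsection{A Lower Bound for SOR-SVD in the Nuclear Norm}

Theorem 2 of \cite{KL} also gives \eqref{eqKL} with the Frobenius norm on the left and $\|A_0\|_F$ in place of $\sigma_{k+1}$. That inequality does not extend to the nuclear norm with any constant independent of $k$.

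\begin{theorem}\label{thNuc}
Let $k\ge21$ and $q\ge0$. There are a positive definite matrix $B$ of order $3k$ and a nonempty open set of test matrices $\Omega\in\mathbb R^{3k\times2k}$ for which the rank-$k$ output $\hat B$ of SOR-SVD, with $q$ power steps, satisfies
\[
\|B-\hat B\|_*>\|B-B_k\|_*+\frac{\log k-3}{2\pi}\Big(\|(I-P_1)B_k\|_*+\|B_k(I-P_2)\|_*\Big).
\]
\end{theorem}

\textit{Proof.} Take $N=k$, and let every entry of $E$ equal $t/N$, where $0<t\le8^{-N}$. Then $\|E\|=\|E\|_*=t$. With $A$ from \eqref{eqA}, put
\[
B=\Big(I+\tfrac12(1-t^4)(A-I)\Big)^{1/2}=\diag(\Lambda,\ I,\ t^2I),\qquad I\prec\Lambda\preceq(1+h)I .
\]
For $\Omega=B^{-(2q+1)}Q$, Remark \ref{remSOR} gives $P_1=P$ and $PBP_2=PB$. The matrix $B^2$ is an increasing affine function of $A$. By Lemma \ref{lemEx}(iii), the leading $k$ left singular vectors of $PB$ span $\ran(Z)$, and $\sigma_k(PB)>\sigma_{k+1}(PB)$. Hence $\hat B=P_ZB$.

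Lemma \ref{lemEx}(ii) gives $\|(I-P_1)B_k\|_*\le(1+h)t$. Since $PB(I-P_2)=0$, it also gives
\[
\|B_k(I-P_2)\|_*=\|U_N^T(I-P)B(I-P_2)\|_*\le(1+h)t .
\]

Let $t\to0$ with $N$ fixed. Then $G_1,G_2=O(t)$ and $P_Z=ZZ^T+O(t^2)$. The $(2,2)$ block of $(I-P_Z)B$ is therefore $I+O(t^2)$, and its $(3,1)$ block is $G_2^T\Lambda+O(t^2)$. These blocks share no row or column, so the sum of their nuclear norms is at most $\|B-\hat B\|_*$. Also $\|B-B_k\|_*=N+Nt^2$. By \eqref{eqHil} and $\|\Gamma\|\le1$,
\begin{align*}
\|B-\hat B\|_*-\|B-B_k\|_*&\ge\|G_2\|_*-O(t^2)\\
&\ge(1-h)\operatorname{tr}\big(\Gamma^T(T\circ E)\big)-O(t^2)\\
&\ge(1-h)\,t\,\frac{\log N-2}\pi-O(t^2).
\end{align*}
Since $(1-h)(\log N-2)>(1+h)(\log N-3)$, the claimed strict inequality holds for small $t$. Fix such a $t$. The sketches have full column rank and the core has a gap at $k$. All quantities are therefore continuous in the test matrix near $\Omega$, and the inequality holds on a neighborhood of $\Omega$. \QEDB

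\section{Conclusion}\label{secCon}

For $\eps$-accurate bases with $\eps\le1/4$, the worst relative excess spectral error of a truncated two-sided projection is $(2/\pi^2)(L+O(1))^2\eps^2$. This replaces the estimate $2\sqrt k\,\eps$ that follows from \cite{KL}, and its leading constant cannot be lowered. Shrinking the core attains the optimal order $\eps^2$.

The separation between the two rules is asymptotic. We have $L<4$ for all $\eps\ge10^{-16}$, so at such accuracies truncation also satisfies a quadratic bound with an absolute constant. We have not optimized the constants $4$, $26$ and $40$. The examples are worst cases, and we make no claim about how often a Gaussian sketch comes near them. In the nuclear norm we have proved only a lower bound, and we leave open whether a factor $O(\log k)$ always suffices.

\appendices
\section{Proof of Proposition \ref{prSchur}}\label{app}

The multiplier norm of a matrix $\Psi$ is the maximum of $\|\Psi\circ E\|$ over $\|E\|\le1$. We use the standard fact that it is at most $\max_j\|x_j\|\max_i\|y_i\|$ whenever $\Psi_{ji}=\langle x_j,y_i\rangle$ in a Hilbert space \cite[Section 5.5]{HJ}. The first estimate follows from
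\[
\frac{\sqrt{ab}}{a+b}=\frac12\int_0^\infty\big(\sqrt{2a}\,e^{-at}\big)\big(\sqrt{2b}\,e^{-bt}\big)\,dt,
\]
because both factors have norm at most one in $L^2(0,\infty)$.

For the second estimate, write
\[
\frac b{a+b}=\int_0^\infty\mathbf 1\{b>ta\}\,\frac{dt}{(1+t)^2}.
\]
The weight has total mass one, so it suffices to bound the multiplier $\mathbf 1\{b_j>ta_i\}$ for fixed $t>0$. List the distinct values of the $a_i$ in increasing order, and let $n_i$ be the position of $a_i$. Let $m_j$ be the number of listed values below $b_j/t$. Put $x_j=m_j-r/2$ and $y_i=n_i-(r+1)/2$, both of which lie in $[-r/2,r/2]$.

The half-integer $x_j-y_i$ is positive exactly when $b_j>ta_i$. Integrating the Dirichlet kernel gives
\[
\mathbf 1\{b_j>ta_i\}=\frac12+\frac1{2\pi}\int_0^\pi\frac{\sin(\xi(x_j-y_i))}{\sin(\xi/2)}\,d\xi .
\]
The numerator equals $\sin(\xi x_j)\cos(\xi y_i)-\cos(\xi x_j)\sin(\xi y_i)$. As an inner product of unit vectors, it has multiplier norm at most $1$. Bounding its two terms separately also gives the bound $r\xi$. The multiplier norm of the indicator is therefore at most
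\[
\frac12+\frac1{2\pi}\int_0^\pi\frac{\min\{1,r\xi\}}{\sin(\xi/2)}\,d\xi
\le\frac12+\frac1{2\pi\sin(1/2)}+\frac1\pi\log\cot\frac1{4r}
\le\frac{\log r}\pi+1.3 .
\]
Here we split the integral at $1/r$ and used $\cot(1/(4r))\le4r$. \QEDB

\begin{thebibliography}{99}
\bibitem{KL} M. F. Kaloorazi and R. C. de Lamare, ``Subspace-orbit randomized decomposition for low-rank matrix approximation,'' arXiv:1804.00462, 2018.
\bibitem{Gu} M. Gu, ``Subspace iteration randomization and singular value problems,'' \emph{SIAM J. Sci. Comput.}, vol. 37, 2015. Numbering follows arXiv:1408.2208.
\bibitem{Mirsky} L. Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol. 11, 1960.
\bibitem{DIKM} P. Drineas, I. C. F. Ipsen, E.-M. Kontopoulou, and M. Magdon-Ismail, ``Structural convergence results for approximation of dominant subspaces from block Krylov spaces,'' arXiv:1609.00671, 2016.
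\bibitem{Massey} P. Massey, ``Dominant subspace and low-rank approximations from block Krylov subspaces without a prescribed gap,'' arXiv:2107.01990, 2021.
\bibitem{Saibaba} A. K. Saibaba, ``Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms,'' arXiv:1804.02614, 2018.
\bibitem{EW} E. N. Epperly and R. J. Webber, ``Sharp analysis of sketched least squares and randomized low-rank approximation,'' arXiv:2605.19096, 2026.
\bibitem{Nak} Y. Nakatsukasa, ``Sharp error bounds for Ritz vectors and approximate singular vectors,'' arXiv:1810.02532, 2018.
\bibitem{LAN} L. Lazzarino, H. Al Daas, and Y. Nakatsukasa, ``Matrix perturbation analysis of methods for extracting singular values from approximate singular subspaces,'' arXiv:2409.09187, 2024.
\bibitem{HN} I.-B. Haas and Y. Nakatsukasa, ``Sharp error bounds for approximate eigenvalues and singular values from subspace methods,'' arXiv:2506.01207, 2025.
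\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol. 34, 1970.
\bibitem{ACN} J. R. Angelos, C. C. Cowen, and S. K. Narayan, ``Triangular truncation and finding the norm of a Hadamard multiplier,'' \emph{Linear Algebra Appl.}, vol. 170, 1992.
\bibitem{Davies} E. B. Davies, ``Lipschitz continuity of functions of operators in the Schatten classes,'' \emph{J. London Math. Soc.}, vol. 37, 1988.
\bibitem{AP} A. B. Aleksandrov and V. V. Peller, ``Estimates of operator moduli of continuity,'' arXiv:1104.3553, 2011.
\bibitem{Breiman} L. Breiman, ``Better subset regression using the nonnegative garrote,'' \emph{Technometrics}, vol. 37, 1995.
\bibitem{JS} J. Josse and S. Sardy, ``Adaptive shrinkage of singular values,'' \emph{Stat. Comput.}, vol. 26, 2016.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol. 53, 2011.
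\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.
\end{thebibliography}
\end{document}
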